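# A DIMENSION-FREE SPECTRAL GAP FOR GRADIENT DESCENT WITH STOCHASTIC ROUNDING ON WELL-CONDITIONED QUADRATICS WITH MINIMIZERS AWAY FROM THE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent with stochastic rounding (SR-GD) can need exponentially many iterations in the dimension $d$ to hit a grid minimizer of a well-conditioned quadratic. We show that its distribution nevertheless converges fast, on a fixed-point grid without clipping. Suppose that every coordinate of the minimizer is a constant fraction of a spacing away from the grid. Then, with exact gradients and for every positive definite Hessian, the spectral gap of SR-GD is bounded below in terms of this fraction, the condition number and the normalized step size alone. With these fixed, the expected loss comes within $\varepsilon$ of its limit in $O(\log(d/\varepsilon))$ iterations, and the total variation mixing time is $O(d)$. This gap bound is exponentially small in the condition number. We obtain polynomial dependence in two cases: under nondegenerate Gaussian gradient noise, for every minimizer, and with exact gradients, for a rational update matrix and a typical minimizer. Finally, we consider the known hard instances, which have an on-grid minimizer and a random eigenbasis. There, with high probability, SR-GD forgets a nonoptimal initializer in polynomial time, and its hitting time is asymptotically geometric. The proofs rest on an exact duality between SR-GD and a heavy-tailed Markov chain on frequencies.

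## 1 INTRODUCTION

On a strongly convex quadratic, gradient descent (GD) has a limit that does not depend on the initializer. It approaches this limit at a linear rate set by the condition number, whatever the dimension and the eigenbasis (Nesterov, 2013). Stochastic gradient descent with a constant step size behaves similarly if its limit is understood as a stationary distribution (Dieuleveut et al., 2020).

In low-precision training, the weights are stored on a grid and are commonly updated by stochastic rounding (SR) (Gupta et al., 2015; Croci et al., 2022). The rounding errors then act as noise, but the strength of this noise is set by the current iterate. It can vanish at one grid point and sustain itself at others. Hence, SR could in principle create several long-lived error levels, among which the initializer chooses.

Existing analyses do not exclude this. Li et al. (2017) and Li and De Sa (2019) bound the optimization error up to an additive rounding term. Zhang et al. (2022) bound the distance of low-precision Langevin dynamics from its continuous target, again up to such a term. Yang et al. (2019) prove convergence of the averaged iterate on quadratics. Li et al. (2017) also show that the rounded chain mixes slowly as the step size vanishes. The closest work is Kim and Park (2026), who ask whether the spectrum of the Hessian still governs the speed of GD with SR. For the time to hit a grid minimizer, their answer is negative: rotating the eigenbasis can change this time from $O(\log d)$ to $e^{\Omega(d)}$. Their upper bounds for all well-conditioned Hessians are $e^{O(d)}$ for on-grid minimizers and $e^{O(d\log d)}$ for off-grid ones. To our knowledge, no subexponential bound was known for the time that GD with SR needs to reach its own limit on a general well-conditioned quadratic.

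### 1.1 Contributions

We study the law of the iterates of GD with SR (SR-GD) on a quadratic with Hessian $A\succ0$, condition number $\kappa$ and minimizer $w^\star$. The step size is $S/\lambda_{\max}(A)$ with $S\in(0,1)$. The grid has spacing $\Delta$ and is not clipped unless stated otherwise. Iteration counts refer to initializers within distance $O(\Delta\sqrt d)$ of $w^\star$, a region that SR-GD enters at the rate of GD.

We first show that, away from the grid, the spectrum does control convergence, for every eigenbasis (Section 3.1).

- If all coordinates of $w^\star$ are at distance $\Omega(\Delta)$ from the grid, then for fixed $\kappa$ and $S$, SR-GD has a spectral gap independent of $d$ (Theorem 2). No gradient noise, diagonal dominance or randomness of $A$ is needed.
- The expected loss and the law of any fixed number of weights then converge in $O(\log d)$ iterations, and the full law converges in $O(d)$ iterations (Corollary 3). Thus an exponential hitting time reflects a small stationary mass, not slow convergence.
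- The last bound extends to clipped grids whose range exceeds $\|w^\star\|_\infty$ by a margin of order $\Delta\sqrt{\log d}$ (Proposition 6).

The gap bound in Theorem 2 is exponentially small in $\kappa/S$. We next give rates that are polynomial in $\kappa$ (Section 3.2).

- Under Gaussian gradient noise with standard deviation at least $\lambda_{\max}(A)\Delta$ in every direction, the law converges at the rate of GD up to a universal constant, for every $A$ and $w^\star$. Weaker noise gives a proportionally smaller rate (Theorem 7).
- With exact gradients, an update matrix with entries in $q^{-1}\mathbb Z$, and a typical minimizer, the mixing time is $\tilde O(\kappa qd^2)$ (Theorem 8).

We finally consider the hard instances of Kim and Park (2026), where $w^\star$ is on the grid (Section 4). With high probability, all nonoptimal initializers lead to the same metastable law in polynomial time, and the hitting time is geometric up to an $O(d^{-1/3})$ error (Theorem 9).

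## 2 PRELIMINARIES

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $x_I$ for the restriction of $x$ to $I\subseteq[d]$, where $d\ge2$. The Euclidean distance from $x$ to the integer lattice is $\|x\|_{\mathbb T}$. Let
$$\chi(x)\triangleq e^{2\pi\mathrm ix},\qquad \operatorname{sinc}(x)\triangleq\frac{\sin\pi x}{\pi x},\qquad p(y)\triangleq\prod_i\operatorname{sinc}^2(y_i).$$
For a function $\varphi$ on $\mathbb R^d$, $\|\varphi\|_\infty$ is its supremum norm and $\operatorname{Lip}(\varphi)$ is its Euclidean Lipschitz constant.

### 2.2 Gradient descent with stochastic rounding

We rescale so that $\Delta=1$. Stochastic rounding is $\mathrm{SR}(x)\triangleq\lfloor x+\vartheta\rfloor$, with $\vartheta$ uniform on $[0,1)$ and drawn independently for each coordinate and iteration. Equivalently, $\Pr(\mathrm{SR}(x)=n)=(1-|x-n|)_+$.

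Let $f(w)\triangleq\frac12(w-w^\star)^\top A(w-w^\star)$ with $A\succ0$, and set
$$L\triangleq\lambda_{\max}(A),\quad \eta\triangleq S/L,\quad J\triangleq I_d-\eta A,\quad g\triangleq S/\kappa,\quad \gamma\triangleq\|J\|=1-g.$$
Thus $g$ is the rate of GD. SR-GD is the Markov chain on $\mathbb Z^d$ given by
$$w^{(t+1)}\triangleq\mathrm{SR}\big(x(w^{(t)})\big),\qquad x(w)\triangleq w^\star+J(w-w^\star).\tag{1}$$
We denote its kernel by $P$, and the law of $w^{(t)}$ given $w^{(0)}=w$ by $P^t_w$.

Each rounding moves the iterate by at most $\sqrt d$, so $\|w^{(t)}-w^\star\|\le\gamma^t\|w^{(0)}-w^\star\|+\sqrt d/g$. Every trajectory therefore enters, and never leaves, the set
$$\mathcal B\triangleq\{w\in\mathbb Z^d:\|w-w^\star\|\le R\},\qquad R\triangleq2\sqrt d/g.$$
Comparing volumes gives $|\mathcal B|\le(11/g)^d$. On $\mathcal B$, Eq. (1) coincides with the chain clipped to $[-M,M]^d$ whenever $M\ge\|w^\star\|_\infty+R$.

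**The Haar model.** The hard instances of Kim and Park (2026) are $A=U\Lambda U^\top$, where $U$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal. The eigenvalues lie in $[a,b]$ and have empirical variance at least $v^2$, for constants $0<a<b$ and $v>0$. In statements about this model, constants depend only on $S,a,b,v$.

### 2.3 Convergence in distribution

For a finite signed measure $\nu$ on $\mathbb Z^d$, define $\hat\nu(\xi)\triangleq\sum_w\nu(w)\chi(\langle\xi,w-w^\star\rangle)$. The modulus $|\hat\nu|$ is $\mathbb Z^d$-periodic. Besides the total variation distance $d_{\rm TV}$, we use
$$d_{\rm F}(\nu,\nu')\triangleq\|\hat\nu-\hat\nu'\|_\infty .$$
The following lemma, proved in Appendix A.1, lists what this distance controls.

**Lemma 1.** *Let $\nu,\nu'$ be probability measures on $\mathcal B$ with $d_{\rm F}(\nu,\nu')\le\varepsilon$.*

*(i) For every unit vector $u$, their $m$-th moments of $\langle u,w-w^\star\rangle$ differ by at most $R^m\varepsilon$. Their expectations of $f$ differ by at most $\frac12\operatorname{tr}(A)R^2\varepsilon$.*

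*(ii) Their marginals on any $m$ coordinates are within $(2R+1)^m\varepsilon$ in total variation.*

*(iii) $|\nu(w)-\nu'(w)|\le\varepsilon$ for every $w$, and $d_{\rm TV}(\nu,\nu')\le(11/g)^d\varepsilon$.*

## 3 SR-GD WITH OFF-GRID SOLUTIONS OR GRADIENT NOISE

### 3.1 A dimension-free spectral gap

We measure how far the problem is from having an on-grid solution by its *offset*
$$\omega\triangleq\max_{\varnothing\ne G\subseteq[d]}\Big(\min_{i\in G}\|w_i^\star\|_{\mathbb T}\Big)\Big(\min_{j\in[d]}\|(Je_j)_G\|\Big)\in[0,1/2].$$
It is positive when every coordinate is either off the grid or coupled to a coordinate that is. The proof of the following theorem is in Appendix B.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every $d$, $A\succ0$, $S\in(0,1)$ and $w^\star$ with $\omega>0$. SR-GD has a unique stationary law $\nu_\star$, and for every $w\in\mathcal B$ and $t\ge0$,*
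$$d_{\rm F}(P^t_w,\nu_\star)\le4R\,e^{-\lambda t},\qquad\lambda\triangleq e^{-C\kappa/S}\,\frac{\omega^2}{\log(1/\omega)}.$$
*Every eigenvalue of $P$ on $\mathcal B$ other than $1$ has modulus at most $e^{-\lambda}$.*

Taking $G=[d]$ gives $\omega\ge(1-S)\min_i\|w^\star_i\|_{\mathbb T}$ for every Hessian. So $\omega=\Omega(1)$ if all coordinates of $w^\star$ are bounded away from the grid. If $w^\star$ is uniform in a grid cell, then $\omega\ge(1-S)\varepsilon/(2d)$ with probability at least $1-\varepsilon$, which still gives an inverse polynomial rate for bounded $\kappa$. In the Haar model, $\omega=\Omega(1)$ with probability $1-e^{-\Omega(d)}$ as soon as a constant fraction of the coordinates of a fixed $w^\star$ is bounded away from the grid (Appendix D.1).

**Corollary 3.** *Fix $S$, $K$ and $\omega_0>0$. Suppose that $\kappa\le K$, $\omega\ge\omega_0$ and $w^{(0)}\in\mathcal B$. With constants depending only on $S,K,\omega_0$, the following hold for $\varepsilon\in(0,1)$.*

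*(i) $|\mathbb Ef(w^{(t)})-\mathbb E_{\nu_\star}f|\le\varepsilon L$ after $O(\log(d/\varepsilon))$ iterations.*

*(ii) Any $m$ coordinates are within $\varepsilon$ of their stationary law in total variation after $O(m\log d+\log(1/\varepsilon))$ iterations.*

*(iii) The full iterate is within $\varepsilon$ of $\nu_\star$ in total variation after $O(d+\log(1/\varepsilon))$ iterations.*

*(iv) If a set $\mathcal M$ has stationary mass $\alpha>0$, its hitting time $\tau_{\mathcal M}$ satisfies*
$$\frac1{2\alpha}-1\le\max_{w\in\mathcal B}\mathbb E_w\tau_{\mathcal M}\le\frac{O(d+\log(1/\alpha))}{\alpha}.$$

**Proof sketch of Theorem 2.** The theorem cannot follow from unbiasedness and bounded rounding errors alone. Take $d=1$, $w^\star=1/2$ and $J=1/5$. Round $x$ by SR if its fractional part lies in $[0.3,0.7]$, and otherwise round it without bias to $\{\lfloor x\rfloor-1,\lfloor x\rfloor+2\}$. Then $\{0,1\}$ and $\{-1,2\}$ are both invariant, and their losses differ by a factor of nine.

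We use instead the following exact property of SR, proved in Appendix A.2.

**Proposition 4.** *For every $\xi\in\mathbb R^d$, $\sum_{k\in\mathbb Z^d}p(\xi+k)=1$. For every finite signed measure $\nu$, $\widehat{\nu P}=Q\hat\nu$, where*
$$Q\varphi(\xi)\triangleq\sum_{k\in\mathbb Z^d}p(\xi+k)\,\chi(\langle k,w^\star\rangle)\,\varphi\big(J(\xi+k)\big).\tag{2}$$

The weights in Eq. (2) are probabilities, so they define a *dual chain* on frequencies. Given $\xi_t$, draw $k_t$ with probability $p(\xi_t+k_t)$ and set $\xi_{t+1}=J(\xi_t+k_t)$. Then
$$Q^T\varphi(\xi)=\mathbb E_{\xi_0=\xi}\Big[\chi\big(\langle k_0+\dots+k_{T-1},w^\star\rangle\big)\,\varphi(\xi_T)\Big].\tag{3}$$
The minimizer enters only through a phase. Adding $e_i$ to one jump multiplies this phase by $\chi(w_i^\star)$. We show that it changes the law of all later jumps by a total variation distance bounded away from one, uniformly in $d$ and $T$. Hence, a constant fraction of the dual paths can be paired so that their phases partly cancel. Frequencies near $\mathbb Z^d$ rarely jump, but there the transform of a difference of two laws is already small.

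The one-step identity behind Eq. (2) is classical in the theory of dithered quantizers (Gray and Stockham, 1993; Wannamaker et al., 2000). Reading Fourier expansions as dual processes is standard for spin systems (Griffeath, 1979; Holley and Stroock, 1979). Our two-norm estimate follows Doeblin and Fortet (1937), and cancelling phases in a twisted operator is familiar from Dolgopyat (1998). What we add is the dual chain of the rounded iteration and the dimension-free bound on the overlap of its path laws (Lemma 10).

**Why the usual coupling fails.** Convergence in law is often proved by running two copies with the same randomness. For SR-GD, this coupling can be described exactly.

**Lemma 5.** *If two runs of Eq. (1) use the same variables $\vartheta$, their difference is SR-GD with the same Hessian and with minimizer $0$.*

*Proof.* We have $\lfloor x'+\vartheta\rfloor-\lfloor x+\vartheta\rfloor=\lfloor x'-x+\vartheta'\rfloor$, where $\vartheta'$ is the fractional part of $x+\vartheta$. Given the past, the variables $\vartheta'$ are independent and uniform. Finally, $x(w')-x(w)=J(w'-w)$. □

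Kim and Park (2026, Theorem 1 and Proposition 48) prove the following for the Haar model clipped to $[-M,M]^d$, with an interior on-grid minimizer and any other fixed initializer. If $k\triangleq d/(C\log(8M))\ge1$, then the hitting time exceeds $e^k$ with probability at least $1-e^{-\sqrt k}$. Take $M=\lceil R\rceil$. By Lemma 5, two runs from neighboring grid points then stay apart for $e^{\Omega(d/\log d)}$ iterations with high probability, for every $w^\star$. Under the assumptions of Corollary 3, their laws agree after $O(d)$ iterations.

**Tightness of Theorem 2.** The mean of $w^{(t)}$ is exactly the GD iterate, and its variance in each direction is at most $1/(4g)$. Thus no rate can beat that of GD, and $\Omega(\log d)$ iterations are needed in the worst case.

A polynomial dependence on $\omega$ is also necessary. In the Haar model, take $w^\star=(\delta,\dots,\delta)$ and $d=\lceil\log^2(1/\delta)\rceil$ with $\delta$ small, so that $\omega=\Theta(\delta)$. The run from $0$ leaves $0$ with probability at most $\|\eta Aw^\star\|_1\le\delta d$ per iteration. By the previous paragraph, the coupled run from $e_1$ is unlikely to meet it before time $1/\delta$. Hence, for some Hessian in the model, the two probabilities of being at $0$ differ by at least $1/2$ until time $1/(8\delta d)=\tilde\Omega(1/\omega)$.

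We do not know whether the $O(d)$ in Corollary 3(iii) can be reduced to $O(\log d)$, or whether the exponential dependence on $\kappa/S$ can be removed in general.

**Clipped grids.** Clipping breaks the duality. However, a small margin makes it rare enough to ignore (Appendix A.3).

**Proposition 6.** *Let $\nu_\star$ be a law with $d_{\rm TV}(P_w^T,\nu_\star)\le\varepsilon$ for all $w\in\mathcal B$. Let $M\in\mathbb N$ satisfy $h\triangleq M-\|w^\star\|_\infty-1>0$, and set $t_0\triangleq\lceil g^{-1}\log(2M\sqrt d)\rceil$. Clip $x(w^{(t)})$ to $[-M,M]^d$ before rounding. Then, from every grid point in this box and for every $t\ge t_0+T$, the law of $w^{(t)}$ is within $\varepsilon+2d(t_0+T)e^{-2gh^2}$ of $\nu_\star$ in total variation.*

If $M$ and $T$ are polynomial in $d$ and $g$ is fixed, a margin $h=O(\sqrt{\log d})$ suffices. We make no claim for fixed $M$ as $d\to\infty$.

### 3.2 Polynomial dependence on the condition number

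We next add noise before rounding:
$$w^{(t+1)}=\mathrm{SR}\big(x(w^{(t)})+sY^{(t)}+Z^{(t)}\big),\qquad0<s\le S.\tag{4}$$
The coordinates of the $Y^{(t)}$ are i.i.d., either standard Gaussian or *triangular*, i.e., with density $(1-|y|)_+$. The vectors $Z^{(t)}$ are i.i.d. with an arbitrary law, and all sources of randomness are independent. Let $\tilde P$ be the resulting kernel. The following theorem is proved in Appendix C.

**Theorem 7.** *For every $A\succ0$, every $w^\star\in\mathbb R^d$, all $w,w'\in\mathbb Z^d$ and all $t\ge0$,*
$$d_{\rm F}(\tilde P^t_w,\tilde P^t_{w'})\le\frac{9\|w-w'\|}{\sqrt s}\exp\Big(-\frac{st}{320\kappa}\Big).$$

In the original units, Gaussian gradient noise with covariance at least $\sigma^2I_d$ has the form of Eq. (4) with $s=\min\{S,\eta\sigma/\Delta\}$. The rate is then
$$\frac g{320}\min\Big\{1,\frac\sigma{L\Delta}\Big\}.$$
For $\sigma\ge L\Delta$, this is the rate of GD up to a universal constant, even if all updates are far smaller than the spacing.

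**Back to exact gradients.** The rate in Theorem 7 is linear in $s$, while SR usually does not see small noise at all. Indeed, the law of $\mathrm{SR}(x)$ is affine in $x$ between consecutive integers. For triangular $Y$, this gives
$$d_{\rm TV}\big(\mathrm{SR}(x+sY),\,\mathrm{SR}(x)\big)\le s\,\mathbb 1\{\|x\|_{\mathbb T}<s\},\tag{5}$$
where the bound $s$ follows by using the same $\vartheta$ in both roundings. Hence, noise can be inserted in the analysis without being present in the algorithm.

**Theorem 8.** *Suppose that $qJ$ has integer entries for some $q\in\mathbb N$, and that $s\triangleq q^{-1}\min_i\|q\eta(Aw^\star)_i\|_{\mathbb T}>0$. Then SR-GD with exact gradients has a unique stationary law $\nu_\star$, and for all $w\in\mathcal B$,*
$$d_{\rm F}(P_w^t,\nu_\star)\le18R\,s^{-1/2}e^{-st/(320\kappa)}.$$
*If $w^\star$ is uniform in a grid cell, then $s\ge\varepsilon/(2qd)$ with probability at least $1-\varepsilon$. On this event, the total variation mixing time on $\mathcal B$ is $\tilde O(\kappa qd^2/\varepsilon)$.*

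*Proof.* Since $x(w)=Jw+\eta Aw^\star$ and $Jw\in q^{-1}\mathbb Z^d$, every coordinate of every $x(w)$ is at distance at least $s$ from $\mathbb Z$. Also $s\le1/q\le\eta A_{11}\le S$. By Eq. (5), $P=\tilde P$ for triangular $Y$ and $Z=0$. Apply Theorem 7 and average $w'$ over any stationary law on the finite set $\mathcal B$. This gives the bound, and hence uniqueness.

Each row of $q\eta A$ is a nonzero integer vector, so $q\eta(Aw^\star)_i$ is uniform modulo one. A union bound and Lemma 1(iii) give the remaining claims. □

## 4 SR-GD WITH ON-GRID SOLUTIONS

If $w^\star\in\mathbb Z^d$, then $w^\star$ is absorbing, and convergence to the stationary law is the same as hitting $w^\star$. The following theorem shows that in the Haar model, absorption is the only slow event.

**Theorem 9.** *Consider the Haar model with $w^\star\in\mathbb Z^d$, and let $\tau$ be the hitting time of $w^\star$. With probability $1-O(d^{-1/2})$ over $U$, there are a law $\mu$ on $\mathcal B\setminus\{w^\star\}$ and a number $0<\alpha\le e^{-d^{1/3}/2}$ with the following property. Uniformly over $w\in\mathcal B\setminus\{w^\star\}$ and $t\ge Cd^{17}$,*
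$$d_{\rm TV}\Big(P^t_w,\ (1-\alpha)^t\mu+\big(1-(1-\alpha)^t\big)\delta_{w^\star}\Big)=O(d^{-1/3}).$$
*Moreover, $\sup_{t\ge0}\big|\Pr_w(\tau>t)-(1-\alpha)^t\big|=O(d^{-1/3})$.*

Thus the persistent error found by Kim and Park (2026) is described by a single law $\mu$, whether the initializer has one incorrect coordinate or $d$ of them. The rescaled time $\alpha\tau$ is asymptotically exponential, with the same $\alpha$ for all these initializers. We have not optimized the exponent $17$.

**Proof sketch of Theorem 9.** By Theorem 7, noise of size $s$ erases the initializer within $O(d/s)$ iterations. By Eq. (5), this noise goes unnoticed if, on average, only $o(1/d)$ coordinates per iteration come within $s$ of the grid. We show that the rounding outcomes which bring a given coordinate this close form a code with large minimum distance. The sphere-packing argument then bounds their probability. The full proof is in Appendix D.2.

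## A SHARED FOURIER AND ROUNDING ESTIMATES

### A.1 Proof of Lemma 1

The function $F(r)\triangleq(\hat\nu-\hat\nu')(ru)$ is a finite combination of exponentials $\chi(cr)$ with $|c|\le R$, and $|F|\le\varepsilon$ on $\mathbb R$. Bernstein's inequality states that such combinations satisfy $\|F'\|_\infty\le2\pi R\|F\|_\infty$. Hence $|F^{(m)}(0)|\le(2\pi R)^m\varepsilon$, which is the moment bound. Applying it with $m=2$ to the eigenvectors of $A$ gives the bound for $f$.

Fourier inversion gives $|\nu(w)-\nu'(w)|\le\varepsilon$. The same holds for marginals, whose transforms are restrictions of $\hat\nu$ and $\hat\nu'$. Summing over the supports proves (ii) and (iii). □

### A.2 Proof of Proposition 4

Fix $\xi\in\mathbb R$. The function
$$x\mapsto\chi(-\xi x)\,\mathbb E\chi(\xi\,\mathrm{SR}(x))=\sum_n(1-|x-n|)_+\,\chi(-\xi(x-n))$$
is continuous and $1$-periodic. Its $k$-th Fourier coefficient is
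$$\int(1-|u|)_+\,\chi(-(\xi+k)u)\,du=\operatorname{sinc}^2(\xi+k).$$
These coefficients are summable, so the Fourier series converges to the function everywhere. Multiplying over independent coordinates gives
$$\mathbb E\chi(\langle\xi,\mathrm{SR}(x)\rangle)=\sum_{k\in\mathbb Z^d}p(\xi+k)\,\chi(\langle\xi+k,x\rangle)\qquad(\xi,x\in\mathbb R^d).\tag{A.1}$$
Taking $x=0$ shows that the weights sum to one. For Eq. (2), take $x=x(w)$, multiply by $\chi(-\langle\xi,w^\star\rangle)\nu(w)$, and sum over $w$. □

### A.3 Proof of Proposition 6

By the Markov property, it suffices to treat $t=t_0+T$. Let $\Pi$ be the projection onto the box. Write $w^{(t+1)}=\Pi x(w^{(t)})+\epsilon^{(t)}$, and define $X^{(0)}=0$ and $X^{(t+1)}=JX^{(t)}+\epsilon^{(t)}$. Then $\|X^{(t)}\|\le R/2$.

Given the past, the coordinates of $\epsilon^{(t)}$ are independent, centered, and supported on intervals of length one. Also $\sum_{u\ge1}\|J^ue_i\|^2\le1/g$. By the Azuma–Hoeffding inequality, $\|JX^{(t)}\|_\infty\le h$ for all $t<t_0+T$, except with probability $2d(t_0+T)e^{-2gh^2}$.

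On this event, $\Pi$ fixes $w^\star+JX^{(t)}$. Since $\Pi$ is nonexpansive,
$$\|w^{(t+1)}-w^\star-X^{(t+1)}\|\le\gamma\|w^{(t)}-w^\star-X^{(t)}\|.$$
This norm starts below $2M\sqrt d$, so it is at most one from time $t_0$ on. Hence $w^{(t_0)}\in\mathcal B$, and $\|x(w^{(t)})\|_\infty\le\|w^\star\|_\infty+h+1=M$ for $t_0\le t<t_0+T$. The last $T$ iterations therefore agree with those of an unclipped run started in $\mathcal B$. □

## B THE SPECTRAL GAP

The product formula $\operatorname{sinc}(x)=\prod_{n\ge1}(1-x^2/n^2)$ and the inequality $\prod_i(1-c_i)\ge1-\sum_ic_i$ for $c_i\in[0,1]$ give
$$p(y)\ge\operatorname{sinc}^2(\|y\|)\qquad(\|y\|\le1).\tag{B.1}$$

### B.1 Overlap of dual path laws

Let $\mathsf P_\xi$ be the law of $\mathbf k=(k_0,\dots,k_{T-1})$ for the dual chain started at $\xi$. For a fixed $\mathbf k$, replacing $\xi$ by $\xi+h$ replaces each $\xi_t$ by $\xi_t+J^th$.

**Lemma 10.** *For all $T$, $\xi$ and $h$, we have $d_{\rm TV}(\mathsf P_\xi,\mathsf P_{\xi+h})\le2\|h\|/\sqrt g$. If $\|h\|\le\gamma$, then also $d_{\rm TV}(\mathsf P_\xi,\mathsf P_{\xi+h})\le1-\beta$, where $\beta\triangleq\frac12e^{-3/g}$.*

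*Proof.* Define the signed square root
$$\Psi_\xi(\mathbf k)\triangleq\prod_{t<T}\prod_i\operatorname{sinc}(\xi_{t,i}+k_{t,i}),$$
so that $\Psi_\xi^2=\mathsf P_\xi$. Since $\operatorname{sinc}(x+k)=\int_{-1/2}^{1/2}\chi((x+k)u)\,du$, Parseval's identity gives
$$\sum_{k\in\mathbb Z}\operatorname{sinc}(x+k)\operatorname{sinc}(x+r+k)=\operatorname{sinc}(r).$$
The right side does not depend on $x$. We may therefore sum over $k_{T-1},k_{T-2},\dots,k_0$ in turn, all sums being absolutely convergent by Cauchy–Schwarz. This yields
$$\langle\Psi_\xi,\Psi_{\xi+h}\rangle^2=\prod_{t<T}p(J^th)\triangleq\varrho .$$
Another application of Cauchy–Schwarz gives
$$d_{\rm TV}(\mathsf P_\xi,\mathsf P_{\xi+h})\le\tfrac12\|\Psi_\xi-\Psi_{\xi+h}\|\,\|\Psi_\xi+\Psi_{\xi+h}\|=\sqrt{1-\varrho}.$$
Since $\operatorname{sinc}^2x\ge1-\pi^2x^2/3$, we have $1-\varrho\le4\sum_t\|J^th\|^2\le4\|h\|^2/g$. This proves the first claim.

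If $\|h\|\le\gamma$, then Eq. (B.1) and the product formula give
$$-\log\varrho\le-2\sum_{t\ge1}\log\operatorname{sinc}(\gamma^t)\le\frac{\pi^2}3\sum_{m\ge1}\frac1m\sum_{t\ge1}\gamma^{2mt}\le\frac{\pi^2}3\sum_{m\ge1}\frac1{2m^2g}\le\frac3g .$$
The second claim follows from $\sqrt{1-\varrho}\le1-\varrho/2$. □

### B.2 Pairing neighboring jumps

**Lemma 11.** *Let $F:\mathbb Z^d\to\mathbb C$ satisfy $|F|\le1$, and let $I\subseteq[d]$ and $\epsilon\in[0,1]$. Suppose that $|F(k)+F(k+e_i)|\le2(1-\epsilon)$ for all $k$ and all $i\in I$. Then*
$$\Big|\sum_kp(\xi+k)F(k)\Big|\le1-\frac\epsilon{16}\min\{1,\|\xi_I\|_{\mathbb T}^2\}.$$

*Proof.* After translating $k$, assume that $\xi\in[-1/2,1/2]^d$. Since each $\xi_i^2\le1/4$, there is $I'\subseteq I$ with
$$\tfrac14\min\{1,\|\xi_I\|^2\}\le\|\xi_{I'}\|^2\le\tfrac12 .$$
Condition on the coordinates of $k$ outside $I'$. By Eq. (B.1), the outcome $k_{I'}=0$ has probability $p_0\ge\operatorname{sinc}^2(2^{-1/2})\ge1/8$. For $i\in I'$ with $\xi_i\ne0$, the outcome $k_{I'}=-\operatorname{sign}(\xi_i)e_i$ has probability $p_0\xi_i^2/(1-|\xi_i|)^2\ge p_0\xi_i^2$.

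For each such $i$, pair mass $p_0\xi_i^2$ of this outcome with the same mass of the outcome $0$. This is possible because $\|\xi_{I'}\|^2\le1$. Use the hypothesis on the pairs and $|F|\le1$ on the remaining mass. The conditional mean of $F$ then has modulus at most $1-2\epsilon p_0\|\xi_{I'}\|^2$, which proves the claim. □

### B.3 Proof of Theorem 2

Let $G$ attain the maximum in the definition of $\omega$. Write $\omega=\delta r$, with $\delta=\min_{i\in G}\|w_i^\star\|_{\mathbb T}$ and $r=\min_j\|(Je_j)_G\|$. Set
$$\ell\triangleq10/\sqrt g,\qquad N(\varphi)\triangleq\max\{\|\varphi\|_\infty,\operatorname{Lip}(\varphi)/\ell\},\qquad T\triangleq\big\lceil g^{-1}\log(\ell/(4\delta^2))\big\rceil .$$
Then $\gamma^T\ell\le4\delta^2\le1$. Let $\varphi=\hat\nu$, where $\nu$ is finitely supported with total mass zero. This class of functions is preserved by $Q$. We claim that
$$N(Q^{T+2}\varphi)\le(1-\epsilon_0)N(\varphi),\qquad\epsilon_0\triangleq2^{-17}\beta g^3\omega^2.\tag{B.2}$$
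Assume $N(\varphi)=1$, so that $\|Q^t\varphi\|_\infty\le1$ for all $t$.

**Step 1: regularity.** In Eq. (3) with horizon $t$, moving $\xi$ by $h$ changes the integrand at a fixed $\mathbf k$ by at most $\gamma^t\ell\|h\|$. The change in the law of $\mathbf k$ is bounded by Lemma 10. Hence
$$\operatorname{Lip}(Q^t\varphi)\le4/\sqrt g+\gamma^t\ell\le5/\sqrt g=\ell/2\qquad(t\ge T).\tag{B.3}$$

**Step 2: cancellation.** Let $\psi\triangleq Q^T\varphi$, $i\in G$ and $y\in\mathbb R^d$. By Lemma 10, the measure $\min\{\mathsf P_y,\mathsf P_{y+Je_i}\}$ has mass $\beta'\ge\beta$. At each $\mathbf k$, the two integrands in Eq. (3) differ by at most $\gamma^T\ell\le4\delta^2$. Also $|1+\chi(w_i^\star)|\le2\cos(\pi\delta)\le2-8\delta^2$. Splitting both laws into their common part and the remainder gives
$$|\psi(y)+\chi(w_i^\star)\psi(y+Je_i)|\le\beta'(2-4\delta^2)+2(1-\beta')\le2(1-2\beta\delta^2).$$
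Apply Lemma 11 with $I=G$ and $F(k)=\chi(\langle k,w^\star\rangle)\psi(J(\xi+k))$. For every $\xi$,
$$|Q\psi(\xi)|\le1-\tfrac18\beta\delta^2\min\{1,\|\xi_G\|_{\mathbb T}^2\}.\tag{B.4}$$

**Step 3: from $G$ to all coordinates.** Every entry of $J$ has modulus at most $1-g$, so $\|(Je_j)_G\|_{\mathbb T}\ge gr$ for each $j$. For any $y$, one of $y_G$ and $(y+Je_j)_G$ is therefore at distance at least $gr/2$ from the lattice. By Eq. (B.4), the function $F(k)=|Q\psi(J(\xi+k))|$ satisfies the hypothesis of Lemma 11 with $I=[d]$ and $\epsilon=\beta g^2\omega^2/64$. Thus
$$|Q^2\psi(\xi)|\le1-2^{-10}\beta g^2\omega^2\min\{1,\|\xi\|_{\mathbb T}^2\}.$$
This is at most $1-\epsilon_0$ if $\|\xi\|_{\mathbb T}\ge\sqrt g/10$.

**Step 4: frequencies near the lattice.** The function $Q^2\psi$ is the transform of a measure of mass zero, so it vanishes on $\mathbb Z^d$. By Eq. (B.3), $|Q^2\psi(\xi)|\le1/2$ if $\|\xi\|_{\mathbb T}\le\sqrt g/10$. Together with Steps 1 and 3, this proves Eq. (B.2).

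**Conclusion.** A stationary law $\nu_\star$ exists on the finite invariant set $\mathcal B$. Every stationary law is supported there, since every trajectory enters $\mathcal B$. For $w\in\mathcal B$ and $\nu=\delta_w-\nu_\star$, we have $\|\hat\nu\|_\infty\le2$ and $\operatorname{Lip}(\hat\nu)\le4\pi R$, so $N(\hat\nu)\le2R$. Iterating Eq. (B.2) gives
$$d_{\rm F}(P_w^t,\nu_\star)\le2R(1-\epsilon_0)^{\lfloor t/(T+2)\rfloor}\le4Re^{-\epsilon_0t/(T+2)},$$
which also proves uniqueness. Since $\omega\le\delta\le1/2$, we have $T+2=O(g^{-1}\log(1/(g\omega)))$. Hence $\epsilon_0/(T+2)\ge e^{-C/g}\omega^2/\log(1/\omega)$ for a universal $C$.

Finally, a left eigenvector with eigenvalue other than $1$ has mass zero. It is thus a linear combination of the measures $\delta_w-\nu_\star$, so its eigenvalue has modulus at most $e^{-\lambda}$. □

### B.4 Proof of Corollary 3

Parts (i)–(iii) follow from Theorem 2 and Lemma 1. For (iv), a stationary start gives $\Pr(\tau_{\mathcal M}\ge t)\ge1-t\alpha$, and summing over $t\ge1$ proves the lower bound. By (iii), after each block of $O(d+\log(2/\alpha))$ iterations, the chain is in $\mathcal M$ with conditional probability at least $\alpha/2$. This proves the upper bound. □

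## C PROOF OF THEOREM 7

Let $\phi(y)\triangleq\mathbb E\chi(\langle y,sY\rangle)$. For both choices of $Y$, $0\le\phi\le1$. By Eq. (A.1), the noise multiplies the $k$-th term of Eq. (2) by $\phi(\xi+k)\,\mathbb E\chi(\langle\xi+k,Z\rangle)$. Define the sub-Markov operator
$$Q_0\varphi(\xi)\triangleq\sum_kp(\xi+k)\,\phi(\xi+k)\,\varphi(J(\xi+k)).$$
Let $\varphi_t$ be the modulus of the transform of $\tilde P_w^t-\tilde P_{w'}^t$. Then $\varphi_{t+1}\le Q_0\varphi_t$, and Cauchy–Schwarz gives $\varphi_t^2\le Q_0^t(\varphi_0^2)$. We construct a function that dominates a multiple of $\varphi_0^2$ and contracts under $Q_0$.

**A reference chain.** Let $z^{(t)}$ follow Eq. (4) with $w^\star=0$, $Z=0$ and $z^{(0)}=0$. The transform of its law is $u_t\triangleq Q_0^t1$. Since $Q_01\le1$, the functions $u_t$ decrease to a limit $u_\infty\in[0,1]$ with $Q_0u_\infty=u_\infty$. Set $W\triangleq1-u_\infty$. Then
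$$Q_0W=W-(1-u_1),\qquad W\ge1-u_1.\tag{C.1}$$
Write $m(\xi)\triangleq\min\{1,\|\xi\|_{\mathbb T}^2\}$.

**Lower bound on $1-u_1$.** We have $u_1(\xi)=\prod_i\mathbb E\cos(2\pi\xi_i\,\mathrm{SR}(sY_i))$, and each factor is nonnegative by Eq. (A.1) in dimension one. For both choices of $Y$,
$$\Pr(|\mathrm{SR}(sY_i)|=1)\ge s\,\mathbb E\big[|Y_i|\,\mathbb 1\{|Y_i|\le1\}\big]\ge s/4.$$
Since $1-\cos(2\pi x)\ge8\|x\|_{\mathbb T}^2$, it follows that
$$1-u_1(\xi)\ge1-e^{-2s\|\xi\|_{\mathbb T}^2}\ge\tfrac s2\,m(\xi).\tag{C.2}$$

**Upper bound on $W$.** Given the past, $\epsilon^{(t)}\triangleq z^{(t+1)}-Jz^{(t)}$ has independent centered coordinates. Let $V\triangleq\sup_{t,i}\mathbb E(\epsilon_i^{(t)})^2\le s^2+1/4$. Then
$$\mathbb E\big[z^{(t)}z^{(t)\top}\big]\preceq V\sum_{u\ge0}J^{2u}\preceq V(\eta A)^{-1}.$$
In particular, $\mathbb E(\eta Az^{(t)})_i^2\le V\eta A_{ii}\le VS$. Now $\operatorname{Var}(\mathrm{SR}(x))\le\|x\|_{\mathbb T}$, and $\|(Jz)_i+sY_i\|_{\mathbb T}\le|(\eta Az)_i|+s|Y_i|$ for $z\in\mathbb Z^d$. Hence
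$$V\le s^2+s+\sqrt{VS}\le2S+\sqrt{VS},$$
which gives $V\le4S$. Thus $\mathbb E[z^{(t)}z^{(t)\top}]\preceq4\kappa I_d$. Using $1-\cos x\le x^2/2$ and the periodicity of $u_t$, we get $1-u_t(\xi)\le8\pi^2\kappa\|\xi\|_{\mathbb T}^2$. Since also $W\le1$,
$$W\le80\kappa\,m.\tag{C.3}$$

**Conclusion.** Eqs. (C.1)–(C.3) give $Q_0W\le(1-s/(160\kappa))W$ and $m\le2W/s$. Let $D\triangleq\|w-w'\|$, which we may assume is at least one. Then
$$\varphi_0(\xi)^2=|1-\chi(\langle\xi,w-w'\rangle)|^2\le4\pi^2D^2m(\xi)\le8\pi^2D^2W(\xi)/s.$$
Therefore $\varphi_t^2\le8\pi^2D^2s^{-1}e^{-st/(160\kappa)}$. Taking square roots completes the proof. □

## D THE HAAR MODEL

Throughout this section, $d$ is sufficiently large, and $c,C$ are positive constants depending only on $S,a,b,v$.

### D.1 Small-ball estimates

The following estimates are standard. Versions of them appear in Kim and Park (2026, Lemma 28 and Appendix E.1).

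Let $y$ be uniform on the unit sphere of a $D$-dimensional space, and let $y_E$ be its projection onto a subspace of dimension $m\le D-2$. The density of $y_E$ is at most
$$\frac{\Gamma(D/2)}{\pi^{m/2}\,\Gamma((D-m)/2)}\le\Big(\frac D{2\pi}\Big)^{m/2}.$$
The unit $m$-ball has volume at most $(2\pi e/m)^{m/2}$. Hence, for every $x\in E$,
$$\Pr(\|y_E-x\|\le\epsilon)\le\big(\epsilon\sqrt{eD/m}\big)^m.\tag{D.1}$$

Fix a unit vector $u$. The law of $J$ is invariant under conjugation by orthogonal maps that fix $u$. So
$$Ju=\langle u,Ju\rangle u+\rho y,\tag{D.2}$$
where $\rho\ge0$, and $y$ is uniform on the unit sphere of $u^\perp$ and independent of $\rho$. We claim that
$$\Pr(\rho\le\epsilon)\le(C\epsilon)^{cd}.\tag{D.3}$$

The centered eigenvalues of $A$ have modulus at most $b$, mean zero, and mean square at least $v^2$. Their positive parts, and also their negative parts, therefore have mean at least $v^2/(2b)$. So the sets $I_+$ and $I_-$ on which they are at least $v^2/(4b)$ and at most $-v^2/(4b)$ each have size at least $v^2d/(4b^2)$. Every real number is at distance at least $v^2/(4b)$ from all eigenvalues in one of these sets. Thus
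$$\rho=\eta\min_{r\in\mathbb R}\|(\Lambda-rI_d)U^\top u\|\ge c\min_\pm\|(U^\top u)_{I_\pm}\|.$$
Since $U^\top u$ is uniform on the sphere, Eq. (D.1) gives Eq. (D.3).

**The offset.** Let $G$ be a fixed set of size $\Omega(d)$. For $u=e_j$, Eq. (D.2) gives $\|(Je_j)_G\|\ge\rho\|y_{G\setminus\{j\}}\|$. Shrink $G$ to size at most $d/2$ if necessary. By Eqs. (D.1) and (D.3) and a union bound, all $d$ of these norms are $\Omega(1)$ with probability $1-e^{-\Omega(d)}$. This proves the claim following Theorem 2.

### D.2 Proof of Theorem 9

Translate so that $w^\star=0$. Set $\epsilon\triangleq d^{-2/3}$ and $s\triangleq d^{-16}$.

**Step 1: two properties of $J$.** With probability $1-O(d^{-1/2})$, the following hold.

- (a) For every $z\in\mathcal B\setminus\{0\}$, at least $d/2$ coordinates satisfy $\|(Jz)_j\|_{\mathbb T}\ge\epsilon$.
- (b) For every $i$ and every $h\in\{0,\pm1\}^d$ with $h_i=0$ and between $1$ and $14$ nonzero entries, $\|(Jh)_i\|_{\mathbb T}\ge2s$.

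If (a) fails at $z$, there are a set $I$ of size $\lceil d/2\rceil$ and a vector $n\in\mathbb Z^I$ with $\|(Jz)_I-n\|\le\epsilon\sqrt d=d^{-1/6}$. Here $\|n\|\le\gamma R+1\le R$, so there are at most $C^d$ possible triples $(z,I,n)$.

Fix one triple, and let $E\triangleq\mathbb R^I\cap z^\perp$, whose dimension is at least $d/2-1$. By Eq. (D.2) with $u=z/\|z\|$, the vector $\rho\|z\|y_E$ must lie within $d^{-1/6}$ of the projection of $n$ onto $E$. Since $\|z\|\ge1$, either $\rho\le d^{-1/12}$, or $y_E$ lies in a ball of radius $d^{-1/12}$ determined by $\rho$. By Eqs. (D.1) and (D.3), this has probability at most $(Cd^{-1/12})^{cd}$. A union bound shows that (a) fails with probability at most $e^{-d}$.

For (b), there are $O(d^{15})$ pairs $(i,h)$. For each of them, Eq. (D.2) gives $(Jh)_i=\rho\|h\|y_i$, and $|(Jh)_i|<4$. By Eq. (D.3), $\rho\ge c$ except with probability $e^{-cd}$. Apply Eq. (D.1) with $m=1$ near each of the integers $-4,\dots,4$. The pair fails with probability $O(s\sqrt d)$, and the total is $O(d^{-1/2})$.

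From now on, fix $J$ satisfying (a) and (b).

**Step 2: updates rarely come close to the grid.** Fix $z\in\mathcal B\setminus\{0\}$ and let $z'=\mathrm{SR}(Jz)$. By (a),
$$\Pr(z'=0)\le(1-\epsilon)^{d/2}\le e^{-d^{1/3}/2}.\tag{D.4}$$
Fix $i$, and let $H$ be the set of coordinates $j\ne i$ with $\|(Jz)_j\|_{\mathbb T}\ge\epsilon$. Then $|H|\ge d/2-1$. Condition on $z'$ outside $H$. The remaining outcomes form a binary cube with a product law, and flipping one coordinate multiplies the probability of an outcome by at least $\epsilon$.

Call an outcome *bad* if $\|(Jz')_i\|_{\mathbb T}<s$. By (b), two distinct bad outcomes differ in at least $15$ coordinates. The Hamming spheres of radius $7$ around them are therefore disjoint. Each sphere has at least $\binom{|H|}7\epsilon^7$ times the probability of its center. Hence
$$\Pr\big(\|(Jz')_i\|_{\mathbb T}<s\big)\le\binom{|H|}7^{-1}\epsilon^{-7}=O(d^{-7/3}).\tag{D.5}$$

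**Step 3: forgetting the initializer.** Let $\tilde P$ be the kernel of Eq. (4) with triangular $Y$ and $Z=0$. Noise and rounding together move each coordinate by at most two, so $\tilde P$ also preserves $\mathcal B$. By Theorem 7 and Lemma 1(iii), there is $T=O(d/s)=O(d^{17})$ such that
$$d_{\rm TV}(\tilde P_w^T,\tilde P_{w'}^T)\le e^{-d}\qquad(w,w'\in\mathcal B).$$

Start the noiseless chain at $w\in\mathcal B\setminus\{0\}$, and let $N_t$ count the coordinates with $\|(Jw^{(t)})_i\|_{\mathbb T}<s$. Then $N_0\le d$. For $1\le t<T$, Eqs. (D.4) and (D.5) give
$$\mathbb EN_t\le O(d^{-4/3})+dTe^{-d^{1/3}/2}=O(d^{-4/3}).$$
Couple the noiseless and noisy chains maximally at each iteration until they first differ. By Eq. (5),
$$d_{\rm TV}(P_w^T,\tilde P_w^T)\le s\sum_{t<T}\mathbb EN_t=O(d^{-1/3}).$$
Total variation does not increase under $P$, so the triangle inequality yields
$$d_{\rm TV}(P_w^t,P_{w'}^t)=O(d^{-1/3})\qquad\big(t\ge T,\ \ w,w'\in\mathcal B\setminus\{0\}\big).\tag{D.6}$$

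**Step 4: the metastable law.** By the Perron–Frobenius theorem for nonnegative matrices, the restriction of $P$ to $\mathcal B\setminus\{0\}$ has a left eigenvector $\mu$ that is a probability measure. Write its eigenvalue as $1-\alpha$. Since $0$ is absorbing,
$$\mu P^t=(1-\alpha)^t\mu+\big(1-(1-\alpha)^t\big)\delta_0 .$$
Eq. (D.4) gives $\alpha\le e^{-d^{1/3}/2}$. Rounding every coordinate toward zero has positive probability and multiplies the norm by at most $\gamma$. So $0$ is reachable from every state, and $\alpha>0$.

Averaging Eq. (D.6) over $w'\sim\mu$ proves the first claim of the theorem. Evaluating both laws at $\{0\}$ proves the second claim for $t\ge T$. For $t<T$, both $\Pr_w(\tau>t)$ and $(1-\alpha)^t$ are at least $1-Te^{-d^{1/3}/2}$ by Eq. (D.4). □
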